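\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{nota}{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp limits of the intersection property\\ for summable factorisations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the intersection property for factorisation spaces, proved by Sergeant-Perthuis for products of finitely many factors, extends to the infinite products that define Gibbs states. For $\lambda\ge1$, call a potential $\lambda$-summable if $\sum_{a\ni i}\lambda^{|a|}\|\Phi_a\|_\infty<\infty$ at every site $i$. Given two equivalent $\lambda$-summable potentials on two families of sets, we ask for an equivalent $\nu$-summable potential on the intersections of these sets. For binary spins one always exists if and only if $\lambda\ge\sqrt{1+\nu^2}$. One always exists for all finite spin sets if and only if $\lambda\geq\nu+2$. The counterexamples are translation invariant on $\Z$, and give Gibbs specifications with no minimal factorisation. We also show that the Hammersley--Clifford theorem holds within the class of $\lambda$-summable potentials, for all countable graphs and all finite spin sets, if and only if $\lambda\ge1+\sqrt2$.
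\end{abstract}

\section{Introduction}

\subsection{Intersection property}

\subsubsection{Products of finitely many factors}

Suppose that a strictly positive function on a product set $E=\prod_{i\in I}E_i$ has two factorisations,
\[
\prod_{a\in\A}f_a(x_a)=\prod_{b\in\B}g_b(x_b).
\]
The intersection property says that it has a third, whose factors depend on the variables in the sets $a\cap b$. For finitely many variables with finitely many values this is classical \cite[Appendix B]{Lauritzen}. Sergeant-Perthuis \cite[Theorem 4.1]{SP} proves it for any index set and any family of factorisations. He deduces that minimum factorisations exist, extending \cite{ChanYeung}, and that the Hammersley--Clifford theorem holds on infinite graphs.

In \cite{SP} and its sequel \cite{SP2} the index set may be infinite, but each function has only finitely many factors, each depending on finitely many variables. A Gibbs state on an infinite set is defined by infinitely many factors, subject to a summability condition. We show that the three results above fail in that setting. For the intersection property and the Hammersley--Clifford theorem we find the exact amount of summability that restores them.

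\subsubsection{Summable factorisation spaces}

\begin{nota}
Throughout, $I$ is countable, the $E_i$ are nonempty, and $\lambda,\nu\ge1$ are real numbers. We write $\Pa(a)$ for the set of subsets of $a$, $\Pa_f(I)$ for the set of finite subsets of $I$, and $[k]=\{1,\dots,k\}$. A \emph{lower set} is a nonempty family $\A\subseteq\Pa_f(I)$ closed under taking subsets. For $x\in E$, $x^{i,s}$ is $x$ with $x_i$ replaced by $s$.
\end{nota}

\begin{defn}[Potentials]
A potential is a family $\Phi=(\Phi_a)$, indexed by the nonempty $a\in\Pa_f(I)$, of bounded functions $\Phi_a:E\to\R$ such that $\Phi_a$ depends only on $x_a$. It is \emph{carried by} $\A$ if $\Phi_a=0$ for $a\notin\A$. It is \emph{$\lambda$-summable} if for all $i\in I$,
\begin{equation}
\|\Phi\|_{\lambda,i}=\sum_{a\ni i}\lambda^{|a|}\|\Phi_a\|_\infty<\infty .
\end{equation}
In that case, for $x,y\in E$ that differ at finitely many sites, we set
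\begin{equation}
\Delta_\Phi(x,y)=\sum_a\big(\Phi_a(x)-\Phi_a(y)\big).
\end{equation}
\end{defn}

The case $\lambda=1$ is the usual absolute summability \cite{Georgii}, and the weights $\lambda>1$ are those of high temperature expansions \cite{Israel}. The number $e^{\Delta_\Phi(x,y)}$ is the ratio of the values at $x$ and $y$ of the formal product $\prod_ae^{\Phi_a}$. For finite $E_i$, two potentials are equivalent, meaning that they define the same Gibbs specification, exactly when they have the same $\Delta$.

\begin{defn}[Summable factorisation space]
For a lower set $\A$,
\begin{equation}
U_\lambda(\A)=\{\Delta_\Phi:\ \Phi\text{ is $\lambda$-summable and carried by }\A\}.
\end{equation}
\end{defn}

\subsubsection{Main theorem}

\begin{thm}[Intersection property for summable factorisations]\label{main}
Let $\nu\ge1$.
\begin{enumerate}
\item Suppose that $\lambda\ge\nu+2$, or that all $E_i$ have at most $q$ elements and $\lambda\ge\sqrt{1+(q-1)\nu^2}$. Then for any nonempty family $(\A_j)_{j\in J}$ of lower sets,
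\begin{equation}\label{incl}
\bigcap_{j\in J}U_\lambda(\A_j)\subseteq U_\nu\Big(\bigcap_{j\in J}\A_j\Big).
\end{equation}
\item If $1\le\lambda<\sqrt{1+\nu^2}$, then on $E=\{-1,1\}^\Z$ there are lower sets $\A,\B$ and
\begin{equation}\label{fail}
\Delta\in U_\lambda(\A)\cap U_\lambda(\B),\qquad \Delta\notin U_\nu(\A\cap\B).
\end{equation}
One example serves for all these $\lambda$.
\item If $1\le\lambda<\nu+2$, there is a finite set $S$, depending on $\lambda$ and $\nu$, such that \eqref{fail} occurs on $E=S^\Z$.
\end{enumerate}
In (2) and (3), the lower sets $\A,\B$ and the two potentials they carry are translation invariant.
\end{thm}

Thus the weight needed to obtain an absolutely summable potential on $\A\cap\B$ is exactly $\sqrt2^{\,|a|}$ for binary spins, and exactly $3^{|a|}$ if all finite spin sets are allowed. There is no $\lambda$ for which $U_\lambda$ preserves intersections, even for binary spins.

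Part (1) is a routine consequence of the classical normalisation of potentials \cite{GR}, \cite[Chapter 2]{Georgii}. The content of the theorem is that no other choice of potential does better. The closest negative results we know are the following. Van Enter and Fern\'andez \cite{EF} point out that the supremum norm on potentials is inequivalent to the norms attached to the spin and lattice gas normalisations. This concerns particular representatives, and Kozlov \cite{Kozlov} shows that regrouping terms into larger sets can restore summability. Barbieri, G\'omez, Marcus, Meyerovitch and Taati \cite{BGMMT} construct a translation invariant continuous specification that has no \emph{translation invariant} absolutely summable potential. In \eqref{fail} such potentials do exist, on $\A$ and on $\B$, and every $\nu$-summable potential on $\A\cap\B$ is excluded, invariant or not.

\subsection{Hammersley--Clifford theorem}

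\subsubsection{Markov fields on infinite graphs}

Let $G$ be a graph on $I$, not necessarily locally finite, and let $\C(G)$ be the lower set of its finite cliques.

\begin{defn}[Markov property]
$M_\lambda(G)$ is the set of $\Delta\in U_\lambda(\Pa_f(I))$ such that, for all distinct non-adjacent $i,j$ and all $s\in E_i$, the function $x\mapsto\Delta(x,x^{i,s})$ does not depend on $x_j$.
\end{defn}

For finite spin sets this is the pairwise Markov property: the conditional law of $x_i$ given all other spins does not depend on $x_j$. Clearly $U_\lambda(\C(G))\subseteq M_\lambda(G)$. The reverse inclusion is the summable form of the Hammersley--Clifford theorem of \cite[Corollary 5.3]{SP}.

\begin{thm}[Hammersley--Clifford for summable potentials]\label{HC}
If $\lambda\ge\max(\nu,\sqrt{2\nu+1})$, then for every countable graph $G$ and all sets $E_i$,
\begin{equation}\label{HCincl}
M_\lambda(G)\subseteq U_\nu(\C(G)).
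\end{equation}
If $1\le\lambda<\max(\nu,\sqrt{2\nu+1})$, then \eqref{HCincl} fails for some translation invariant graph on $\Z$ and some finite spin set. In particular, $M_\lambda(G)=U_\lambda(\C(G))$ holds for all countable graphs and all finite spin sets if and only if $\lambda\ge1+\sqrt2$.
\end{thm}

\subsubsection{The size of the factors}

The thresholds $\nu+2$ and $\sqrt{2\nu+1}$ come from a question in $k$ variables. If a function bounded by $1$ is a sum of functions on the sets of a given family, how large must the summands be? Inclusion--exclusion gives one decomposition. Theorem \ref{finite} shows that, for every family and in the worst case over finite spin sets, its bound is optimal up to a factor $2k$.

The proof uses consistent marginals with no joint law. It combines the obstructions of Vorob'ev \cite{Vorobev} with an idea from finite model theory: a finite cover, obtained by attaching labels to points, can destroy unwanted cliques \cite{HO} and induced cycles \cite[Sections 7--9]{HKN}. We carry measures along such covers, and then average a test function over a long tower of them. Consistent marginals are known to extend to a signed measure \cite{AB,GKZ}; by duality, the case $\nu=1$ of Theorem \ref{finite} bounds from below the total variation that this can require.

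The resulting spin sets are very large. We do not determine the threshold in Theorem \ref{main} for a fixed number $q\ge3$ of spin values, nor that in Theorem \ref{HC} for a fixed $q\ge2$.

\subsection{Structure of this document}

Section \ref{s2} introduces the counting numbers of a lower set and proves the estimates behind the positive statements. Section \ref{s3} proves the matching lower bounds in finitely many variables. Section \ref{s4} turns a sequence of finite examples into two equivalent potentials on $\Z$, and proves Theorem \ref{main}. Section \ref{s5} treats minimal factorisations and proves Theorem \ref{HC}.

\section{Counting numbers and summable factorisation spaces}\label{s2}

\subsection{Counting numbers}

A \emph{complex} on a finite set $a$ is a lower set $\T\subseteq\Pa(a)$; its elements are its \emph{faces}. The \emph{join} of complexes on disjoint sets consists of the unions of one face from each.

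\begin{defn}
The counting numbers of a complex $\T$ and their weighted sum are
\begin{equation}
m_\T(c)=\sum_{b\in\T,\ b\supseteq c}(-1)^{|b\setminus c|},\qquad
\Lambda_\nu(\T)=\sum_{c\in\T}\nu^{|c|}\,|m_\T(c)| .
\end{equation}
\end{defn}

By M\"obius inversion, the $m_\T(c)$ are the unique coefficients for which
\begin{equation}\label{mob}
\one_\T=\sum_c m_\T(c)\,\one_{\Pa(c)} .
\end{equation}
Counting numbers multiply under joins, hence so does $\Lambda_\nu$. We have
\begin{equation}\label{basic}
\Lambda_\nu(\Pa([k]))=\nu^k,\qquad \Lambda_\nu(\{\emptyset,\{1\},\{2\}\})=2\nu+1 .
\end{equation}

\begin{prop}\label{count}
Let $k\geq1$.
\begin{enumerate}
\item Every complex $\T$ on $[k]$ has $\Lambda_\nu(\T)\le(\nu+2)^k$, and some complex on $[k]$ has $\Lambda_\nu(\T)\ge(\nu+2)^k/(2k+2)$.
\item Let $\kappa=\max(\nu,\sqrt{2\nu+1})$. Every graph $G$ on $[k]$ has $\Lambda_\nu(\C(G))\le\kappa^k$. If $k$ is even, some graph attains equality.
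\end{enumerate}
\end{prop}

\begin{proof}
(1) The upper bound follows from $|m_\T(c)|\le2^{k-|c|}$. Let $\T_t$ consist of the subsets of size at most $t$. For $|c|\le t<k$,
\[
|m_{\T_t}(c)|=\Big|\sum_{j=0}^{t-|c|}(-1)^j\binom{k-|c|}{j}\Big|=\binom{k-|c|-1}{t-|c|}.
\]
Therefore
\[
\sum_{t=0}^k\Lambda_\nu(\T_t)=\nu^k+\sum_{c\ne[k]}\nu^{|c|}2^{k-|c|-1}\ge\tfrac12(\nu+2)^k,
\]
and one of these $k+1$ complexes is as required.

(2) We use induction on $k$; for the graph with no vertices, $\Lambda_\nu=1$. Suppose first that every vertex is non-adjacent to at most one other vertex. Then $\C(G)$ is a join of the complexes in \eqref{basic}, so $\Lambda_\nu(\C(G))=\nu^{k-2r}(2\nu+1)^r\le\kappa^k$, where $r$ is the number of missing edges. For even $k$, one of $r=0$ and $r=k/2$ gives equality.

Otherwise some vertex $v$ has at most $k-3$ neighbours. Let $\T'$ consist of the cliques that avoid $v$, and $\T''$ of the cliques made of neighbours of $v$. For $c\not\ni v$,
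\[
m_{\C(G)}(c\cup\{v\})=m_{\T''}(c),\qquad m_{\C(G)}(c)=m_{\T'}(c)-m_{\T''}(c).
\]
Hence $\Lambda_\nu(\C(G))\le\Lambda_\nu(\T')+(1+\nu)\Lambda_\nu(\T'')\le\kappa^{k-1}+(1+\nu)\kappa^{k-3}$. This is at most $\kappa^k$, because $\kappa\ge\sqrt3$ gives $\kappa^2(\kappa-1)\ge\frac23(2\nu+1)\ge1+\nu$.
\end{proof}

\subsection{Regrouping a potential}

We recall the classical decomposition into interactions \cite{Lauritzen,Georgii}. Fix a finitely supported probability $\rho_i$ on each $E_i$, uniform when $E_i$ is finite. Let $Q_i$ average the variable $x_i$ under $\rho_i$. For finite $c$, let $R_c$ average all variables outside $c$. These operators are contractions on the bounded functions of finitely many variables, so they extend to the uniform closure of that space. For $g$ in this closure, $R_cg\to g$ uniformly as $c$ increases to $I$. Put
\[
\Pi_b=\sum_{c\subseteq b}(-1)^{|b\setminus c|}R_c=R_b\prod_{i\in b}(1-Q_i).
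\]
The $\Pi_b$ are projections, $\Pi_b\Pi_d=0$ for $b\neq d$, and $R_c=\sum_{b\subseteq c}\Pi_b$. Moreover $\Pi_bQ_i$ equals $0$ if $i\in b$, and $\Pi_b$ otherwise. In particular $\Pi_b$ annihilates any function that does not depend on $x_i$, for some $i\in b$.

\begin{lem}\label{inter}
For a $1$-summable $\Phi$ and a nonempty finite $b$, let $V_b(\Phi)=\sum_{a\supseteq b}\Pi_b\Phi_a$.
\begin{enumerate}
\item $\Delta_\Phi$ and the family $(V_b(\Phi))_b$ determine each other.
\item If $\Delta_\Phi\in U_1(\A)$, then $V_b(\Phi)=0$ for $b\notin\A$.
\item If $\Delta_\Phi\in M_1(G)$, then $V_b(\Phi)=0$ for $b\notin\C(G)$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the uniformly convergent series
\[
H_i(x)=\sum_{a\ni i}(1-Q_i)\Phi_a(x)=\sum_s\rho_i(s)\,\Delta_\Phi(x,x^{i,s}).
\]
We have $\Delta_\Phi(x,x^{i,s})=H_i(x)-H_i(x^{i,s})$, so $\Delta_\Phi$ and $(H_i)_i$ determine each other. Also $\Pi_bH_i$ equals $V_b(\Phi)$ if $i\in b$, and $0$ otherwise. Since $H_i=\lim_c\sum_{b\subseteq c}\Pi_bH_i$, this proves (1).

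For (2), use (1) to compute $V_b$ from a potential carried by $\A$. For (3), take distinct non-adjacent $i,j\in b$. Then $H_i$ does not depend on $x_j$, so $\Pi_bH_i=0$.
\end{proof}

\begin{defn}
For a complex $\T$, let $U(\T)$ be the space of sums $f=\sum_{c\in\T}f_c$, where $f_c$ is bounded and depends only on $x_c$. Taking the infimum over all such decompositions, set
\begin{equation}
\|f\|_{\T,\nu}=\inf\sum_{c\in\T}\nu^{|c|}\|f_c\|_\infty .
\end{equation}
\end{defn}

\begin{lem}\label{proj}
Let $\T$ be a complex on $a$, let $P_\T=\sum_{b\in\T}\Pi_b$, and let $f$ be a bounded function of $x_a$. Then
\begin{equation}\label{up1}
\|P_\T f\|_{\T,\nu}\le\Lambda_\nu(\T)\|f\|_\infty .
\end{equation}
If all $E_i$ have at most $q$ elements, then also
\begin{equation}\label{up2}
\|P_\T f\|_{\T,\nu}\le(1+(q-1)\nu^2)^{|a|/2}\|f\|_\infty .
\end{equation}
\end{lem}

\begin{proof}
The first bound follows from $P_\T=\sum_{c\in\T}m_\T(c)R_c$. For the second, the $\Pi_b$ are orthogonal projections for the uniform probability on $\prod_{i\in a}E_i$. The kernel of $\Pi_b$ has the constant diagonal $\prod_{i\in b}(|E_i|-1)$, so $\|\Pi_bf\|_\infty\le(q-1)^{|b|/2}\|\Pi_bf\|_2$. By Cauchy--Schwarz,
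\[
\sum_{b\subseteq a}\nu^{|b|}\|\Pi_bf\|_\infty\le\Big(\sum_{b\subseteq a}\big((q-1)\nu^2\big)^{|b|}\Big)^{1/2}\|f\|_2 .\qedhere
\]
\end{proof}

\begin{prop}\label{regroup}
Let $\B$ be a lower set and write $\B_a=\B\cap\Pa(a)$. Suppose there is $K>0$ such that
\[
\|P_{\B_a}f\|_{\B_a,\nu}\le K\lambda^{|a|}\|f\|_\infty
\]
for all nonempty finite $a$ and all bounded functions $f$ of $x_a$. Let $\Phi$ be $\lambda$-summable and carried by a lower set $\A$, with $V_b(\Phi)=0$ for $b\notin\B$. Then $\Delta_\Phi\in U_\nu(\A\cap\B)$.
\end{prop}

\begin{proof}
Write $P_{\B_a}\Phi_a=\sum_{c\in\B_a}\theta_{a,c}$, where $\theta_{a,c}$ depends only on $x_c$ and
\[
\sum_c\nu^{|c|}\|\theta_{a,c}\|_\infty\le2K\lambda^{|a|}\|\Phi_a\|_\infty .
\]
For nonempty $c\in\B$ put $\Theta_c=\sum_{a\supseteq c}\theta_{a,c}$. This defines a potential carried by $\A\cap\B$, with $\|\Theta\|_{\nu,i}\le2K\|\Phi\|_{\lambda,i}$. For nonempty $b$, absolute convergence gives
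\[
V_b(\Theta)=\sum_{a\supseteq b}\Pi_bP_{\B_a}\Phi_a=\one_\B(b)\,V_b(\Phi)=V_b(\Phi).
\]
By Lemma \ref{inter}, $\Delta_\Theta=\Delta_\Phi$.
\end{proof}

\section{Size of the factors on finite index sets}\label{s3}

\subsection{Binary spins}

For $\sigma\in\{-1,1\}^k$ write $\sigma^c=\prod_{i\in c}\sigma_i$. The first lower bound is the standard argument by random signs \cite{Kahane}.

\begin{lem}\label{signs}
Let $\T$ be the complex on $[k]$ generated by $N\geq1$ distinct sets of size $t$. There is $f\in U(\T)$ on $\{-1,1\}^k$ with
\[
\|f\|_\infty\le1,\qquad\|f\|_{\T,\nu}\ge\nu^t\sqrt{N/(2k+2)} .
\]
\end{lem}

\begin{proof}
Let $g=\sum_b\epsilon_b\sigma^b$, where $b$ ranges over the generators and the $\epsilon_b$ are independent uniform signs. By Hoeffding's inequality and a union bound, $\|g\|_\infty>\sqrt{2(k+1)N}$ has probability at most $2^{k+1}e^{-(k+1)}<1$. Fix signs for which this does not happen.

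Let $g=\sum_{c\in\T}g_c$ be any decomposition. No face other than a generator $b$ itself contains $b$, so the mean of $g_b\sigma^b$ equals the mean of $g\sigma^b$, which is $\epsilon_b$. Thus $\|g_b\|_\infty\ge1$ and $\|g\|_{\T,\nu}\ge\nu^tN$. Take $f=g/\sqrt{2(k+1)N}$.
\end{proof}

\subsection{Arbitrary finite spin sets}

Since $P_\T$ fixes $U(\T)$, \eqref{up1} gives $\|f\|_{\T,\nu}\le\Lambda_\nu(\T)\|f\|_\infty$ for $f\in U(\T)$. We now prove a converse. Write $\T^{*n}$ for the join of $n$ copies of $\T$, and $f^{\otimes n}$ for the product of $n$ copies of $f$ in disjoint sets of variables.

\begin{thm}\label{finite}
For every complex $\T$ on $[k]$, $k\ge1$, there are a finite set $S$ with $|S|\geq2$ and a function $f\in U(\T)$ on $S^k$ such that $\|f\|_\infty\le1$ and, for all $n\ge1$ and $\nu\ge1$,
\begin{equation}
\|f^{\otimes n}\|_{\T^{*n},\nu}\ge\Big(\frac{\Lambda_\nu(\T)}{2k}\Big)^n .
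\end{equation}
\end{thm}

The proof needs four lemmas. A \emph{consistent family} on $\T$ with finite alphabet $X$ is a family of signed measures $\mu_c$ on $X^c$, $c\in\T$, such that $\mu_d$ is the marginal of $\mu_c$ whenever $d\subseteq c$.

\begin{lem}\label{dual}
For a consistent family $\mu$, the formula $L_\mu(\sum_cf_c)=\sum_c\int f_c\,d\mu_c$ defines a linear form on $U(\T)$. If each $\mu_c$ has total variation at most $\nu^{|c|}$, then $|L_\mu(f)|\le\|f\|_{\T,\nu}$.
\end{lem}

\begin{proof}
If $f=\sum_cf_c$, consistency gives
\[
\sum_c\int f_c\,d\mu_c=\sum_c\sum_{b\subseteq c}\int\Pi_bf_c\,d\mu_b=\sum_{b\in\T}\int\Pi_bf\,d\mu_b,
\]
which depends only on $f$. The bound is then immediate.
\end{proof}

We call $\mu$ a \emph{probability family} if it is consistent and all $\mu_c$ are probabilities. For such a family and $x\in X^k$, let
\begin{equation}
\T_\mu(x)=\{c\in\T:\ \mu_c(x_c)>0\}.
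\end{equation}
By consistency this is a complex. Call a complex on $[k]$ \emph{decomposable} if it is the set of cliques of a chordal graph on a subset of $[k]$.

\begin{lem}\label{chordal}
A decomposable complex $\T$ on $[k]$, $k\geq1$, has $\Lambda_1(\T)\le2k-1$.
\end{lem}

\begin{proof}
If the graph has at most one vertex, $\Lambda_1(\T)=1$. Otherwise we use Dirac's theorem \cite{Dirac} that a nonempty finite chordal graph has a vertex $v$ whose neighbours form a clique $u$. Let $\T'$ be the decomposable complex of faces avoiding $v$. Then $\one_\T=\one_{\T'}+\one_{\Pa(u\cup\{v\})}-\one_{\Pa(u)}$. By \eqref{mob}, $\Lambda_1(\T)\le\Lambda_1(\T')+2$, and we conclude by induction on the number of vertices.
\end{proof}

The next lemma is a form of Vorob'ev's theorem \cite{Vorobev}.

\begin{lem}\label{gadget}
If a complex $\T$ on $[k]$ is not decomposable, it has a probability family $\eta$ with alphabet $[k]$ such that $\T_\eta(z)\neq\T$ for all $z\in[k]^k$.
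\end{lem}

\begin{proof}
Let $G$ be the graph whose vertices and edges are the faces of size one and two. Either $G$ has a clique that is not a face, or it has an induced cycle of length at least four. Let $u$ be the vertex set of this clique or cycle. Every index outside $u$ receives the label $1$.

Suppose $u$ is a clique that is not a face. Then $|u|\ge3$, and $|c\cap u|\le|u|-1$ for every face $c$. Under $\eta_c$, label $c\cap u$ by a uniform injection into $[|u|-1]$. This family is consistent. If $\T_\eta(z)=\T$, then $z$ maps $u$ injectively into $[|u|-1]$, which is impossible.

Suppose $u$ is an induced cycle. A face meets $u$ in the empty set, a vertex or an edge. Give each vertex of $u$ a uniform label in $\{1,2\}$. Require different labels on one chosen edge of the cycle, and equal labels on every other edge. This defines a consistent family, and no labelling of the whole cycle meets all the requirements.
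\end{proof}

\begin{lem}\label{cover}
Let $\mu$ be a probability family on $\T$ with alphabet $X$. There are a probability family $\mu'$ on $\T$ with finite alphabet $X'$ and a map $p:X'\to X$ with the following properties. Applied coordinatewise, $p$ sends each $\mu'_c$ to $\mu_c$. For all $x'\in(X')^k$,
\[
\T_{\mu'}(x')\subseteq\T_\mu(px'),
\]
and the inclusion is strict whenever $\T_\mu(px')$ is not decomposable.
\end{lem}

\begin{proof}
Let $Z$ be the set of $w\in X^k$ for which $\T_\mu(w)$ is not decomposable. For $w\in Z$, let $\eta^w$ be the family on $\T_\mu(w)$ given by Lemma \ref{gadget}. Put $X'=X\times[k]^Z$ and let $p$ be the first projection. A point of $(X')^c$ thus consists of a point $y\in X^c$ and labels $z_i^w$ for $i\in c$ and $w\in Z$.

To sample from $\mu'_c$, first draw $y$ from $\mu_c$. For each $w\in Z$, the set
\[
e(y,w)=\{i\in c:\ y_i=w_i\}
\]
is a face of $\T_\mu(w)$, because the restriction of $y$ to it has positive probability and equals the restriction of $w$. Independently for each $w$, draw the labels $(z^w_i)_{i\in e(y,w)}$ from $\eta^w_{e(y,w)}$, and set $z_i^w=1$ for the other $i\in c$.

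Let $d\subseteq c$. Then $e(y,w)\cap d=e(y_d,w)$. Since $\eta^w$ is consistent, the conditional law of the labels on $d$ given $y$ depends only on $y_d$, and is the one used to define $\mu'_d$. So $\mu'$ is consistent. By construction it projects to $\mu$, which gives the inclusion.

Finally let $px'=w\in Z$, and let $z^w\in[k]^k$ collect the labels of $x'$ indexed by $w$. By Lemma \ref{gadget} there is $c\in\T_\mu(w)$ with $\eta^w_c(z^w_c)=0$. Since $e(w_c,w)=c$, we get $\mu'_c(x'_c)=0$. The inclusion is therefore strict.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Start from the probability family $\mu^0$ on $\T$ with a one-point alphabet. Apply Lemma \ref{cover} $N=6^k$ times to obtain $\mu^1,\dots,\mu^N$, and let $X$ be the last alphabet. For $x\in X^k$, let $x^r$ be its image at level $r$ and put $\T^r(x)=\T_{\mu^r}(x^r)$. We have three facts.
\begin{enumerate}
\item[(a)] Whether $b\in\T^r(x)$ depends only on $x_b$.
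\item[(b)] If $b\in\T$ and $\mu^N_b(x_b)>0$, then $b\in\T^r(x)$ for all $r$.
\item[(c)] For each $x$, at most $2^k$ of the complexes $\T^0(x),\dots,\T^{N-1}(x)$ are not decomposable. Indeed the sequence $\T^r(x)$ decreases, and loses a face after each such term.
\end{enumerate}

Let $h(c)\in\{-1,0,1\}$ be the sign of $m_\T(c)$. Take $S=X\times\{-1,1\}$ and define on $S^k$
\begin{equation}\label{g1}
g(x,\sigma)=\frac1N\sum_{r=0}^{N-1}\ \sum_{c\in\T}m_{\T^r(x)}(c)\,h(c)\,\sigma^c .
\end{equation}
The inner sum has absolute value at most $\Lambda_1(\T^r(x))$. By (c), Lemma \ref{chordal} and Proposition \ref{count}(1),
\[
\|g\|_\infty\le2k-1+\frac{2^k3^k}{N}=2k .
\]
Expanding the counting numbers in \eqref{g1} gives
\begin{equation}\label{g2}
g(x,\sigma)=\sum_{b\in\T}\Big(\frac1N\sum_{r=0}^{N-1}\one_{\T^r(x)}(b)\Big)\Big(\sum_{c\subseteq b}(-1)^{|b\setminus c|}h(c)\,\sigma^c\Big).
\end{equation}
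By (a), the term indexed by $b$ depends only on $(x_b,\sigma_b)$. So $g\in U(\T)$.

Let $\tau$ be the signed measure on $\{-1,1\}$ with $\tau(\pm1)=(1\pm\nu)/2$. It has mass $1$, mean $\nu$ and total variation $\nu$. The measures $\mu_b=\mu_b^N\otimes\tau^{\otimes b}$ form a consistent family with alphabet $S$ and total variations $\nu^{|b|}$. By (b), the first bracket in \eqref{g2} equals $1$ on the support of $\mu^N_b$. Hence
\[
L_\mu(g)=\sum_{b\in\T}\sum_{c\subseteq b}(-1)^{|b\setminus c|}h(c)\nu^{|c|}=\sum_{c\in\T}m_\T(c)h(c)\nu^{|c|}=\Lambda_\nu(\T).
\]

Put $f=g/(2k)$. The products $\mu_{b_1}\otimes\dots\otimes\mu_{b_n}$ form a consistent family on $\T^{*n}$, with total variations $\nu^{|b_1|+\dots+|b_n|}$. Multiplying out \eqref{g2} shows that $f^{\otimes n}\in U(\T^{*n})$, and that the linear form of this family takes the value $L_\mu(f)^n$ on it. Lemma \ref{dual} completes the proof.
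\end{proof}

\section{Extension to infinite index sets}\label{s4}

Each example of Section \ref{s3} has a cheap representation, as one term on $[k]$, and only expensive ones on $\T$. We need two cheap representations whose sets overlap only along faces of $\T$. We obtain them by duplicating variables, using a parity construction of the kind called a trade in design theory.

\begin{lem}\label{trade}
Let $\T$ be a complex on $[k]$. There are a finite set $W$, a colouring $W\to[k]$, and a family $(\beta_\gamma)_{\gamma\in\Gamma^0\sqcup\Gamma^1}$ of subsets of $W$, with $0<|\Gamma^0|=|\Gamma^1|<\infty$, such that:
\begin{enumerate}
\item each $\beta_\gamma$ has exactly one point of each colour;
\item for $\gamma\in\Gamma^0$ and $\gamma'\in\Gamma^1$, the colours of $\beta_\gamma\cap\beta_{\gamma'}$ form a face of $\T$;
\item for every set $S$, every $f\in U(\T)$ on $S^k$ and every $x\in S^W$, listing the coordinates of $x_{\beta_\gamma}$ by colour,
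\[
\sum_{\gamma\in\Gamma^0}f(x_{\beta_\gamma})=\sum_{\gamma\in\Gamma^1}f(x_{\beta_\gamma}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma^0$ and $\Gamma^1$ consist of the $\gamma\in\{0,1\}^\T$ with even and odd sum respectively. For $i\in[k]$ define a point of colour $i$ by
\[
v_i(\gamma)=\big(i,(\gamma_c)_{c\in\T,\ i\notin c}\big).
\]
Let $W$ be the set of these points and $\beta_\gamma=\{v_1(\gamma),\dots,v_k(\gamma)\}$. This gives (1).

If $\gamma$ and $\gamma'$ differ at $c$, then $v_i(\gamma)=v_i(\gamma')$ forces $i\in c$. This gives (2).

For (3), we may assume that $f$ depends only on the coordinates in one face $c$. Flipping $\gamma_c$ is a bijection $\Gamma^0\to\Gamma^1$ that leaves $v_i(\gamma)$ unchanged for all $i\in c$. It therefore matches the terms of the two sums.
\end{proof}

We now place all the examples on $\Z$. We attach them to a common site, so that their cost must be paid at that site even by a potential that is not translation invariant.

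\begin{prop}\label{realise}
Let $S$ be finite with $|S|\ge2$, and let $\kappa>1$. Let $1\le k_1<k_2<\cdots$, let $\T_n$ be a complex on $[k_n]$, and let $f_n\in U(\T_n)$ be a function on $S^{k_n}$. Suppose that
\[
0<\|f_n\|_\infty\le1,\qquad\liminf_n\|f_n\|_{\T_n,\nu}^{1/k_n}\ge\kappa .
\]
Then on $S^\Z$ there are translation invariant potentials $\Phi,\Psi$, carried by translation invariant lower sets $\A,\B$, such that:
\begin{enumerate}
\item $\Phi$ and $\Psi$ are $\lambda$-summable for all $1\le\lambda<\kappa$, and $\Delta_\Phi=\Delta_\Psi$;
\item $\Delta_\Phi\notin U_\nu(\A\cap\B)$;
\item if each $\T_n$ is the set of cliques of a graph on $[k_n]$, then $\Delta_\Phi\notin U_\nu(\C(G))$, where $G$ is the graph on $\Z$ whose edges are the pairs in $\A\cap\B$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Construction.} Let $D=\{2^j-1:j\ge0\}$. A nonzero integer is a difference of two elements of $D$ in at most one way, so
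\begin{equation}\label{sidon}
|D\cap(D+z)|\le1\qquad\text{for }z\ne0 .
\end{equation}
Apply Lemma \ref{trade} to each $\T_n$, obtaining $W_n$, $\Gamma_n^0$, $\Gamma^1_n$ and sets $\beta_{n,\gamma}$. Identify the $W_n$ with disjoint subsets of $D\setminus\{0\}$. Fix distinct $s_+,s_-\in S$ and put $\epsilon_n=k_n/\|f_n\|_{\T_n,\nu}$. To the set $a_{n,\gamma}=\{0\}\cup\beta_{n,\gamma}$ attach the term
\[
\frac{\epsilon_n}{|\Gamma_n^0|}\ \one_{\{x_0=s_+\}}\ f_n(x_{\beta_{n,\gamma}}),
\]
and to $a_{n,\gamma}+z$ attach its translate by $z$. Let $\Phi_a$ be the sum of the terms attached to $a$ with $\gamma\in\Gamma_n^0$, and $\Psi_a$ the sum of those with $\gamma\in\Gamma^1_n$. These sums are finite, since $a$ determines $n$ and $z$. Let $\A$ and $\B$ be generated by the corresponding sets $a_{n,\gamma}+z$.

\emph{Proof of (1).} Every site lies in $k_n+1$ translates of $a_{n,\gamma}$. So $\|\Phi\|_{\lambda,i}$ and $\|\Psi\|_{\lambda,i}$ are at most
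\[
\sum_n(k_n+1)\lambda^{k_n+1}\epsilon_n,
\]
which is finite for $\lambda<\kappa$. For each $n$ and $z$, the terms of $\Phi$ and the terms of $\Psi$ have the same sum, by Lemma \ref{trade}(3). By absolute convergence, $\Delta_\Phi=\Delta_\Psi$.

\emph{Sets through the origin.} Suppose that $c\in\A\cap\B$ meets $W_n$ and contains at least two points of $D$. By \eqref{sidon}, any generating set that contains $c$ has $z=0$, and hence has index $n$. Thus $c\subseteq a_{n,\gamma}\cap a_{n,\gamma'}$ for some $\gamma\in\Gamma_n^0$ and $\gamma'\in\Gamma^1_n$. By Lemma \ref{trade}(2), the colours of $c\cap W_n$ form a face of $\T_n$. It follows that $\K=\A\cap\B$ satisfies:
\begin{equation}\label{star}
\text{if }0\in c\in\K,\text{ then for every $n$ the colours of }c\cap W_n\text{ form a face of }\T_n .
\end{equation}
Under the hypothesis of (3), $\K=\C(G)$ also satisfies \eqref{star}. Indeed, applying the same observation to the pairs in $c\cap W_n$ shows that any two of its colours form a face of $\T_n$, so its colours form a clique.

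\emph{Proof of (2) and (3).} Let $\K$ satisfy \eqref{star}, and suppose that $\Delta_\Phi=\Delta_\Theta$ with $\Theta$ $\nu$-summable and carried by $\K$. Fix $n$. For $y\in S^{k_n}$, let $x^\pm(y)\in S^\Z$ equal $s_\pm$ at the origin, $y_i$ at every point of $W_n$ of colour $i$, and $s_-$ elsewhere. We compute in two ways the function
\[
g(y)=\Delta_\Phi\big(x^+(y),x^-(y)\big).
\]

In $\Phi$, only terms whose set contains $0$ contribute. Those with index $n$ and $z=0$ contribute $\epsilon_nf_n(y)$ in total. The others do not meet $W_n$, by \eqref{sidon} and the disjointness of $W_1,W_2,\dots$. So $g=\epsilon_nf_n+r_n$, where $r_n$ is a constant with $|r_n|\le2\|\Phi\|_{1,0}$.

On the other hand,
\[
g(y)=\sum_{c\in\K,\ c\ni0}\big(\Theta_c(x^+(y))-\Theta_c(x^-(y))\big).
\]
The term indexed by $c$ depends only on the $y_i$ for which $i$ is a colour of $c\cap W_n$. By \eqref{star}, these colours form a face of $\T_n$, of size at most $|c|$. Grouping the terms by this face gives $\|g\|_{\T_n,\nu}\le2\|\Theta\|_{\nu,0}$. Therefore
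\[
k_n=\|\epsilon_nf_n\|_{\T_n,\nu}\le2\|\Theta\|_{\nu,0}+2\|\Phi\|_{1,0}
\]
for every $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Let $\Delta_\Phi$ belong to the left side of \eqref{incl}, with $\Phi$ $\lambda$-summable, and let $\B=\bigcap_j\A_j$. By Lemma \ref{inter}(2), $V_b(\Phi)=0$ for $b\notin\B$. The estimate required in Proposition \ref{regroup} holds with $K=1$. In the first case this follows from \eqref{up1} and Proposition \ref{count}(1), and in the second from \eqref{up2}. Taking $\A=\Pa_f(I)$ gives $\Delta_\Phi\in U_\nu(\B)$.

(2) For each $k$, choose $t$ with $\binom kt\nu^{2t}\ge(1+\nu^2)^k/(k+1)$. Lemma \ref{signs}, applied to all subsets of size $t$, gives a function with $\|f\|_\infty\le1$ and
\[
\|f\|_{\T,\nu}\ge\frac{(1+\nu^2)^{k/2}}{\sqrt2\,(k+1)} .
\]
Apply Proposition \ref{realise} to this sequence, with $\kappa=\sqrt{1+\nu^2}$.

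(3) By Proposition \ref{count}(1), for large $k$ there is a complex $\T$ on $[k]$ such that
\[
\kappa=\big(\Lambda_\nu(\T)/(2k)\big)^{1/k}>\lambda .
\]
Take $S$ and $f$ from Theorem \ref{finite}. Apply Proposition \ref{realise} with $k_n=nk$, $\T_n=\T^{*n}$ and $f_n=f^{\otimes n}$.
\end{proof}

\begin{rem}
The failure is not caused by a phase transition. Property \eqref{fail} is preserved when $\Delta$ is multiplied by a positive constant. Our potentials are translation invariant and satisfy $\sum_{a\ni0}|a|\,\|\Phi_a\|_\infty<\infty$. Their small multiples therefore have a unique Gibbs measure, by Dobrushin's criterion \cite[Chapter 8]{Georgii}.
\end{rem}

\section{Applications}\label{s5}

\subsection{Minimal factorisation}

A product of finitely many factors has a minimum factorisation \cite[Corollary 5.1]{SP}. By \eqref{fail}, a summable factorisation need not have a minimum. We show that it need not even have a minimal one. The reason is that intersections with finite coverings cause no loss.

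\begin{prop}\label{fincover}
Let $I_1,\dots,I_r$ be finitely many subsets of $I$, with $r\geq1$, and let $\B=\Pa_f(I_1)\cup\dots\cup\Pa_f(I_r)$. For every lower set $\A$ and every $\lambda\ge1$,
\[
U_\lambda(\A)\cap U_\lambda(\B)=U_\lambda(\A\cap\B).
\]
\end{prop}

\begin{proof}
By inclusion--exclusion, $\one_{\B_a}$ is a signed sum of $2^r-1$ functions $\one_{\Pa(c)}$ with $c\subseteq a$. By \eqref{mob}, $\Lambda_\lambda(\B_a)\le2^r\lambda^{|a|}$. Lemma \ref{inter}(2), \eqref{up1} and Proposition \ref{regroup} with $\nu=\lambda$ and $K=2^r$ show that the left side is contained in the right side. The other inclusion is clear.
\end{proof}

\begin{cor}
For every $\lambda\ge1$ there is a translation invariant $\lambda$-summable potential $\Phi$ on $\{-1,1\}^\Z$ such that the family of lower sets $\K$ with $\Delta_\Phi\in U_\lambda(\K)$ has no minimal element.
\end{cor}

\begin{proof}
Take $\Phi,\A,\B$ from Theorem \ref{main}(2) with $\nu=\lambda$, and suppose that $\Delta_\Phi\in U_\lambda(\K)$. Then $\K\not\subseteq\A\cap\B$, so there is a nonempty $b\in\K$ outside $\A\cap\B$. The lower set $\K'=\bigcup_{i\in b}\Pa_f(\Z\setminus\{i\})$ consists of the finite sets that do not contain $b$. It contains $\A$ or $\B$, so $\Delta_\Phi\in U_\lambda(\K')$. By Proposition \ref{fincover}, $\Delta_\Phi\in U_\lambda(\K\cap\K')$, and $\K\cap\K'$ is strictly smaller than $\K$.
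\end{proof}

\subsection{Markov properties and Hammersley--Clifford}

\begin{proof}[Proof of Theorem \ref{HC}]
Let $\lambda\ge\max(\nu,\sqrt{2\nu+1})$, and let $\Delta_\Phi\in M_\lambda(G)$ with $\Phi$ $\lambda$-summable. By Lemma \ref{inter}(3), $V_b(\Phi)=0$ outside $\B=\C(G)$. Each $\B_a$ is the set of cliques of a graph on $a$, so $\Lambda_\nu(\B_a)\le\lambda^{|a|}$ by Proposition \ref{count}(2). Now \eqref{up1} and Proposition \ref{regroup} give $\Delta_\Phi\in U_\nu(\C(G))$.

Let $\lambda<\max(\nu,\sqrt{2\nu+1})$. By Proposition \ref{count}(2), for large even $k$ there is a graph on $[k]$ whose set of cliques $\T$ satisfies $\kappa=(\Lambda_\nu(\T)/(2k))^{1/k}>\lambda$. Each $\T^{*n}$ is also the set of cliques of a graph. Take $f$ from Theorem \ref{finite} and apply Proposition \ref{realise} to the functions $f^{\otimes n}$. Its part (3) gives a translation invariant graph $G$ with $\Delta_\Phi\notin U_\nu(\C(G))$.

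If $i,j$ are distinct and not adjacent in $G$, then $\{i,j\}$ lies outside $\A$ or outside $\B$. Computing $\Delta_\Phi(x,x^{i,s})$ from $\Phi$ in the first case, and from $\Psi$ in the second, shows that it does not depend on $x_j$. Hence $\Delta_\Phi\in M_\lambda(G)$, and \eqref{HCincl} fails.

For $\nu=\lambda$ the condition becomes $\lambda^2\ge2\lambda+1$, that is, $\lambda\ge1+\sqrt2$.
\end{proof}

For smaller weights, including ordinary absolute summability, two spin values are enough.

\begin{cor}
If $1\le\lambda<\sqrt2$, there is a translation invariant graph $G$ on $\Z$ such that $M_\lambda(G)\ne U_\lambda(\C(G))$ on $\{-1,1\}^\Z$.
\end{cor}

\begin{proof}
Let $\T_n$ be the set of cliques of the complete graph on $[2n]$ with a perfect matching removed. It is generated by $2^n$ sets of size $n$. Lemma \ref{signs} with $\nu=\lambda$ gives functions that satisfy the hypothesis of Proposition \ref{realise} with $k_n=2n$ and $\kappa=(\sqrt2\,\lambda)^{1/2}>\lambda$. As in the preceding proof, the resulting $\Delta_\Phi$ lies in $M_\lambda(G)$ but not in $U_\lambda(\C(G))$.
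\end{proof}

\end{document}
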